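# ε-Optimality in reverse convex optimization on ℓ₂ is not Borel under two ellipsoidal constraints

Claude

*Autonomous unpublished manuscript*

*Abstract.* The $\varepsilon$-optimality criterion of El Maghri and Sellak for a reverse constraint $h(x)\ge0$ tests every approximate subgradient of $h$. We ask whether countably many tests, or a sequence of multipliers, could replace it. For convex quadratic constraints on $\ell_2$, with feasibility required exactly, the answer depends on the number of additional convex constraints that are not affine. With at most one, the optimal value is a Borel function of the data, and a Borel choice of countably many tests suffices. With two, no certificate checked by Borel conditions characterizes $\varepsilon$-optimality. This holds even for strictly feasible problems with a linear objective and diagonal Hessians. We also characterize the $[0,1]$-valued value functions obtained by translating one of two ellipsoids along a segment. The same threshold holds for the equality constraint $h(x)=0$.

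## 1 Introduction

A basic model of global optimization is a convex program with one extra inequality in the wrong direction:

$$
\text{(ROP)}\qquad \operatorname{Min}\ f(x)\quad\text{subject to}\quad
\begin{cases}h(x)\ge0,\\ g_i(x)\le0,\quad i=1,\dots,m.\end{cases}
$$

Here all functions are convex and continuous on a separable real Hilbert space $X$. We write $C=\{x: g_i(x)\le 0\ \forall i\}$, and $v$ for the optimal value. A feasible point $\bar x$ is $\varepsilon$-optimal if $f(\bar x)\le v+\varepsilon$. The tolerance thus concerns the objective only.

The global theory of (ROP) includes Tuy's duality for stable problems [17] and the conditions of Strekalovsky [15] and Hiriart-Urruty [8] for exact solutions. See [5] for more general DC constraints. El Maghri and Sellak [6] treated approximate solutions in infinite dimension, with additional convex constraints and no stability assumption. For $\bar x\in C$ with $h(\bar x)=0$, their condition is

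$$
\forall\varepsilon'\ge0,\qquad \partial_{\varepsilon'}h(\bar x)\subseteq\bigcup_{\alpha>0}\partial_{\alpha\varepsilon+\varepsilon'}(\alpha f+\delta_C)(\bar x),\tag{1}
$$

where $\delta_C$ is the indicator function of $C$. Under Slater's condition it is rewritten with multipliers for the $g_i$ in [6, Theorem 4].

Condition (1) requires a multiplier for each of uncountably many subgradients. In convex programming on $X$, one proves optimality by exhibiting a single object: a multiplier or, without a constraint qualification, a sequence of approximate multipliers [9, 16]. The S-lemma does the same for strictly feasible quadratic problems with one constraint [14]. In finite dimension, there are polynomial-time algorithms for problems with any fixed number of quadratic constraints [1, 4]. One may therefore hope to improve (1) to a criterion of this existential kind, at least for a few quadratic constraints.

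We determine how far this hope is justified for quadratic constraints on $\ell_2$. If at most one $g_i$ is not affine, then (1) reduces to countably many tests that are Borel functions of the data (Theorem 2). For two ellipsoids, no such reduction exists, and neither does any other certificate checked by Borel conditions (Theorem 1 and Corollary 1). The examples have diagonal Hessians and satisfy the hypotheses of [6, Theorem 4]. With general Hessians, translating one ellipsoid produces every lower semianalytic function from $[0,1]$ to $[0,1]$ as a value function (Theorem 3).

Using non-Borel sets to rule out characterizations is a standard method [2], and non-Borel value functions are familiar for general Borel data [3]. The closest examples known to us are Kaufman's non-Borel point spectra [10] and non-Borel sets of norm-attaining functionals [11], both in nonreflexive spaces. The point here is that three quadrics in Hilbert space suffice, whereas two do not.

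## 2 A descriptive approach

A subset of a Polish space $P$ is *analytic* if it is the projection of a Borel subset of $P\times W$ for some Polish space $W$. We use four classical facts [12, (14.3), (14.2), (14.11), (15.1), (12.13)].

- **(D1)** Every analytic subset of $P$ is the projection of a $G_\delta$ subset of the product of $P$ with a Cantor set.
- **(D2)** There are non-Borel analytic subsets of $[0,1]$. The complement of such a set is not analytic.
- **(D3)** If the projection $P\times W\to P$ is injective on a Borel set, then the image of that set is Borel.
- **(D4)** Let $F_r\subseteq X$, $r\in P$, be closed sets such that $\{r:F_r\cap U\ne\emptyset\}$ is Borel for every open $U$. Then there are Borel maps $p_k$ on $\{r:F_r\neq\emptyset\}$ such that $\{p_k(r):k\ge1\}$ is a dense subset of $F_r$.

We call $(p_k)$ a *Borel dense sequence* of $F_r$.

A family $(\varphi_r)_{r\in P}$ of continuous functions on $X$ is *Borel* if $r\mapsto\varphi_r(x)$ is Borel for each $x$. It is then jointly Borel in $(r,x)$. A family of problems is Borel if its data are.

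A property of $r$ *has certificates* if there are a Polish space $W$ and a Borel set $R\subseteq P\times W$ such that

$$
\text{the property holds at } r\quad\Longleftrightarrow\quad \exists w\in W,\ (r,w)\in R.
$$

In other words, the property defines an analytic set. This notion is very permissive. The witness $w$ may consist of sequences of points, subgradients and multipliers. The relation $R$ may involve norm or weak limits, memberships $x^*\in\partial_\eta\varphi_r(x)$, and inequalities between continuous functions on all of $X$. The last two are Borel conditions because they can be checked on a countable dense set. In particular, sequential multiplier rules are certificates.

**Lemma 1.** *Let $K_r=\{x:\varphi_r(x)\le0\}$, where $(\varphi_r)$ is a Borel family of continuous convex functions. Then $\{r:K_r\ne\emptyset\}$ is Borel, and $K_r$ has a Borel dense sequence.*

*Proof.* By weak compactness, $K_r$ meets a closed ball $B$ if and only if $\inf_B\varphi_r\le0$. This infimum can be taken over a countable dense subset of $B$, so it is Borel in $r$. Every open set is a countable union of closed balls, and (D4) applies. □

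We now restate (1). Let $\bar x\in C$ with $h(\bar x)=0$, and put $c=f(\bar x)-\varepsilon$. The relation $x^*\in\partial_{\varepsilon'}h(\bar x)$ says that $\ell(x)=\langle x^*,x-\bar x\rangle-\varepsilon'$ is a minorant of $h$. Hence (1) says that every continuous affine minorant $\ell$ of $h$ passes the test

$$
\exists\alpha>0,\qquad \ell\le\alpha(f-c)\ \text{ on } C.\tag{2}
$$

The following standard separation argument gives the form of the criterion that we need.

**Lemma 2.** *Condition (1) implies $v\ge c$. Conversely, if $C$ is bounded and $v>c$, then (1) holds.*

*Proof.* Let $x$ be feasible, and choose an affine minorant with $\ell(x)=h(x)\ge0$. Then (2) gives $f(x)\ge c$.

Conversely, let $\ell\le h$. The function $\max(f-c,-\ell)$ is positive on the weakly compact set $C$, so it has a positive minimum there. By separation in $\mathbb R^2$, the function

$$
\theta\mapsto\inf_C\,[\theta(f-c)-(1-\theta)\ell]
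$$

is positive somewhere on $[0,1]$. Being finite and concave, it is positive at some $\theta\in(0,1)$. Take $\alpha=\theta/(1-\theta)$. □

*Remark 1.* The borderline case $v=c$ is included in [6, Theorem 4], but necessity can fail there. In $\mathbb R^2$, let $f(x)=x_1$ and $h(x)=\|x\|^2-1$, and let $C$ be the disc with centre $(0,\frac12)$ and radius $\frac12$. The only feasible point is $\bar x=(0,1)$. For $\varepsilon=0$, the minorant $2(x_2-1)$ fails (2). We therefore rely only on Lemma 2.

## 3 Two auxiliary results

The first lemma expresses the infinitely many bilinear equations $\eta=t\xi$ by three quadratic inequalities. Given $\kappa>0$, $t\in\mathbb R$ and vectors $\xi,\eta$ of a Hilbert space, put

$$
Q_0=\|\xi\|^2-\kappa,\qquad Q_1=\langle\xi,\eta\rangle-\kappa t,\qquad Q_2=\|\eta\|^2-\kappa t^2,\qquad h=3Q_0-Q_2.\tag{3}
$$

**Lemma 3.** *If $\eta=t\xi$, then $Q_1=tQ_0$ and $Q_2=t^2Q_0$. In the other direction, suppose that $h\ge0$ and that one of the following holds:*

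*(a) $t>0$ and $Q_0\le0\le Q_1$;*

*(b) $Q_0+|Q_1|\le0$.*

*Then $\eta=t\xi$ and $Q_0=Q_1=Q_2=0$.*

*Proof.* The first assertion is immediate. Expanding the square gives

$$
\|\eta-t\xi\|^2=t^2Q_0-2tQ_1+Q_2=(t^2+3)Q_0-2tQ_1-h.
$$

The right-hand side is at most $(t^2+3)Q_0$ in case (a), and at most $(t^2-2|t|+3)Q_0$ in case (b). Both coefficients are positive and $Q_0\le0$. Hence $Q_0=0$ and $\eta=t\xi$. □

The second lemma prescribes a level set of an infinite version of the secular function of trust-region theory. Its proof adapts the greedy argument used to write positive continuous functions as sums of Poisson kernels (see [7]). Let $K\subset[0,1]$ be the middle-thirds Cantor set.

**Lemma 4.** *Let $\Gamma$ be a $G_\delta$ subset of $[0,1]\times K$. There are points $z_k\in(0,1)\setminus K$ and continuous functions $b_k:[0,1]\to(0,\infty)$, with $\sum_k\max b_k^2<\infty$, such that*

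$$
s(r,t)=\sum_{k\ge1}\frac{b_k(r)^2}{(z_k-t)^2}\in(0,+\infty]
$$

*satisfies $s\le2$ on $[0,1]\times K$, and*

$$
\{(r,t)\in[0,1]\times\mathbb R:\ s(r,t)=2\}=\Gamma.
$$

*Proof.* *Step 1: excluding the gaps.* Write $[0,1]\setminus K$ as a union of nondegenerate compact intervals $I_i$, $i\ge1$. Divide $I_i$ into $N_i$ equal parts. Place a pole at the midpoint of each part, with constant coefficient $b=|I_i|/N_i$.

The sum of these terms is at least $4$ on $I_i$. On $K$ it is at most

$$
\frac{|I_i|^2}{N_i\operatorname{dist}(I_i,K)^2},
$$

which is below $2^{-i-1}$ for large $N_i$. Summing over $i$ gives a function $s_0$ that is at least $4$ on $[0,1]\setminus K$. Its restriction to $K$ is continuous and at most $\frac12$. The squared coefficients have sum at most $s_0(0)\le\frac12$.

*Step 2: removing a fixed fraction of a continuous function.* Let $Z_n$ consist of the midpoints of the $2^n$ intervals of length $3^{-n}$ in the construction of $K$. For $z\in Z_n$, let $z^*\in K$ be the left endpoint of its interval, and put $p_z(t)=9^{-n}(z-t)^{-2}$.

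A point $t\in K$ is at distance between $3^{-n}/6$ and $3^{-n}/2$ from the midpoint of its own interval. The $j$-th further midpoint on either side is at distance at least $j3^{-n}$. Therefore

$$
4\le\sum_{z\in Z_n}p_z(t)\le 36+2\sum_{j\ge1}j^{-2}<40\qquad(t\in K).\tag{4}
$$

For a positive continuous function $\phi$ on $[0,1]\times K$, define

$$
T_n\phi(r,t)=\frac1{80}\sum_{z\in Z_n}\phi(r,z^*)\,p_z(t).
$$

For fixed $\delta>0$, the terms of (4) with $|z-t|>\delta$ have sum at most $(2/9)^n\delta^{-2}$. By uniform continuity, $T_n\phi-\frac{\phi}{80}\sum_zp_z$ thus tends uniformly to zero. Since $\min\phi>0$, all large $n$ satisfy

$$
\frac{\phi}{40}\le T_n\phi\le\frac{3\phi}{4}\quad\text{on }[0,1]\times K.\tag{5}
$$

*Step 3: iteration.* Write $\Gamma=\bigcap_{j\ge1}O_j$ with $O_j$ open in $[0,1]\times K$, and put

$$
\Phi=1+\sum_{j\ge1}2^{-j}\mathbf 1_{O_j}.
$$

This function is lower semicontinuous, takes values in $[1,2]$, and equals $2$ exactly on $\Gamma$. Choose continuous functions $1\le\Phi_1\le\Phi_2\le\cdots$ converging pointwise to $\Phi$. On $[0,1]\times K$, define

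$$
s_j=s_{j-1}+T_{n_j}(\Phi_j-s_{j-1}),
$$

where $n_1<n_2<\cdots$ are chosen so that (5) holds at each step. By induction $s_{j-1}<\Phi_j$, so this is possible.

The sequence $s_j$ is increasing and bounded by $2$. Moreover,

$$
0<\Phi_j-s_{j-1}\le40(s_j-s_{j-1})\longrightarrow0
$$

pointwise. Hence $s_j\to\Phi$. The squared coefficients added at step $j$ are positive and continuous in $r$, and their maxima have sum at most $(2/9)^{n_j}$.

Let $s$ be the series of all the terms from Steps 1 and 3, with repeated poles allowed. Then $s=\Phi$ for $t\in K$, and $s\ge4$ for $t\in[0,1]\setminus K$. All poles lie in $(0,1)$. Thus $s(r,t)<s(r,1)\le2$ for $t>1$, and $s(r,t)<s(r,0)\le2$ for $t<0$. □

## 4 The main result

**Theorem 1.** *Let $Z\subseteq[0,1]$ be analytic. There is a family of problems (ROP) on $\ell_2$, indexed by $r\in[0,1]$, with $m=2$ and a fixed linear objective $f$, that has the following properties.*

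*(i) Each of $h_r,g_{1,r},g_{2,r}$ has the form*

$$
\sum_ka_kx_k^2+\langle p(r),x\rangle+\gamma(r),
$$

*where the $a_k\in[1,4]$ do not depend on $r$, and $p,\gamma$ are norm continuous.*

*(ii) For every $r$, some point satisfies $h_r>0$, $g_{1,r}<0$ and $g_{2,r}<0$.*

*(iii) There is a continuous curve of feasible points $\bar x_r$ with $h_r(\bar x_r)=0$ and $f(\bar x_r)=-1$.*

*(iv) For every $r$, there is a point with $f=-3$ at which $h_r,g_{1,r},g_{2,r}$ are all negative.*

*(v) The optimal value satisfies $v(r)=-1$ for $r\notin Z$, and $v(r)\le-2$ for $r\in Z$.*

*Proof.* By (D1), $Z$ is the projection of a $G_\delta$ set $\Gamma_0\subseteq[0,1]\times(K\cap[\frac23,\frac79])$. Apply Lemma 4 to

$$
\Gamma=\Gamma_0\cup\big([0,1]\times\{\tfrac13\}\big).
$$

The curve $b(r)=(b_k(r))_k$ is continuous in $\ell_2$ by dominated convergence.

Write $x=(t,\xi)\in\mathbb R\times\ell_2$. Use (3) with $\kappa=2$ and $\eta_k=z_k\xi_k-b_k(r)$, and set

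$$
f=-3t,\qquad h_r=3Q_0-Q_2,\qquad g_{1,r}=h_r+Q_0,\qquad g_{2,r}=h_r-Q_1.
$$

The three constraint functions have no mixed quadratic terms. The coefficient of $t^2$ is $2$ in each. The coefficients of $\xi_k^2$ are $3-z_k^2$, $4-z_k^2$ and $3-z_k^2-z_k$, respectively. This proves (i).

At $\xi=0$ we have $h_r=2t^2-6-\|b(r)\|^2$. Choose $t<-1$ so that $h_r=1$. Then $g_{1,r}=-1$ and $g_{2,r}=1+2t<0$, which proves (ii).

Next, the equation $\eta=t\xi$ reads $(z_k-t)\xi_k=b_k(r)$ for all $k$. Since $b_k(r)>0$, it has a solution in $\ell_2$ exactly when $s(r,t)<\infty$. This solution $\xi(r,t)$ is unique, and $\|\xi(r,t)\|^2=s(r,t)$.

Every feasible point satisfies $Q_0\le-h_r\le0$ and $Q_1\ge h_r\ge0$. If also $t>0$, then Lemma 3(a) gives $\xi=\xi(r,t)$ and $s(r,t)=2$. Conversely, if $s(r,t)=2$, then all the $Q_i$ vanish at $(t,\xi(r,t))$. Consequently,

$$
\{\text{feasible points with }t>0\}=\{(t,\xi(r,t)):(r,t)\in\Gamma\},\tag{6}
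$$

and $h_r=0$ at all these points. Property (v) follows from the choice of $\Gamma$.

Put $\bar x_r=(\frac13,\xi(r,\frac13))$. Its coordinates are continuous in $r$ and its norm is constant, so it is norm continuous. This gives (iii).

Finally, $1\in K$ and $(r,1)\notin\Gamma$. At the point $(1,\xi(r,1))$ we therefore have $Q_0=Q_1=Q_2<0$. The three constraint functions equal $2Q_0$, $3Q_0$ and $Q_0$ there, which proves (iv). □

**Corollary 1.** *Take $Z$ non-Borel in Theorem 1, and fix $0\le\varepsilon<1$.*

*(a) The property "$\bar x_r$ is $\varepsilon$-optimal" is not Borel and has no certificates.*

*(b) Suppose $\varepsilon>0$. Then (1) holds at $\bar x_r$ if and only if $\bar x_r$ is $\varepsilon$-optimal. However, let $(\ell_{k,r})_r$, $k\ge1$, be any Borel families of continuous affine minorants of $h_r$. Then for some $r$, every $\ell_{k,r}$ passes (2) although $f(\bar x_r)\ge v(r)+1$.*

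*Proof.* By (v), $\bar x_r$ is $\varepsilon$-optimal exactly when $r\notin Z$. The set $[0,1]\setminus Z$ is not analytic by (D2), which proves (a).

By (i), the sets $C_r$ are bounded. Lemma 2 and (v) then give the equivalence in (b).

Let $Z'$ be the set of $r$ at which every $\ell_{k,r}$ passes (2). Take the sequence of multipliers $(\alpha_k)$ as a witness, and check the inequalities on a Borel dense sequence of $C_r$. This shows that $Z'$ is analytic. It contains the non-analytic set $[0,1]\setminus Z$, so it also contains a point of $Z$. □

*Remark 2.* The following points clarify the scope of the result.

(a) The hypotheses of [6, Theorem 4] hold throughout the family. The function $h_r$ is subdifferentiable everywhere. Property (iv) gives both Slater's condition and the essential assumption $\inf_{C_r}f<f(\bar x_r)-\varepsilon$.

(b) For each single problem, countably many tests suffice, since the feasible set is separable. Corollary 1 says that they cannot be obtained from the data by any Borel rule.

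(c) Infinite dimension is necessary. In $\mathbb R^n$, the proof of Lemma 1 needs no convexity, so $v$ is Borel for every Borel family of continuous data.

(d) Instability is also necessary. By Lemma 1, $\inf\{f(x):x\in C,\ h(x)>0\}$ is always Borel, so it must differ from $v$ for some members of the family. By (ii), strict feasibility does not prevent this.

(e) For the same reason, weak $(\varepsilon,0)$-efficiency in the bicriteria problem $(f+\delta_C,-h)$ of [6] is a Borel property. By (6), $\bar x_r$ is $(\varepsilon,0)$-efficient, for $0\le\varepsilon<1$, exactly when $r\notin Z$. The two cases of [6, Theorem 2] thus concern properties of different complexity.

## 5 Special reverse cases

### 5.1 A single curved convex constraint

The number $m=2$ in Theorem 1 cannot be lowered, even if finitely many affine constraints are added. The reason is that two convex quadrics can touch with only one multiplier. This is in the spirit of Martínez's uniqueness theorem for local nonglobal minimizers on a sphere [13].

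**Theorem 2.** *Consider a Borel family of problems (ROP) in which $h$ and $g_1$ are convex quadratics and $g_2,\dots,g_m$ are affine. Then the feasible set has a Borel dense sequence $(x_k)$, and $v$ is Borel.*

*Moreover, let $\bar x\in C$ satisfy $h(\bar x)=0$. If each of the minorants*

$$
\ell_k=h(x_k)+\langle\nabla h(x_k),\,\cdot-x_k\rangle
$$

*passes (2), then $\bar x$ is $\varepsilon$-optimal.*

*Proof.* We omit the parameter $r$ and write $g=g_1$. By (D4), the first assertion follows if meeting a given open ball $B$ is a Borel condition on the feasible set.

Split the feasible set according to the set $I\subseteq\{2,\dots,m\}$ of active affine constraints. Put

$$
M=\{g_i=0\ \ \forall i\in I\},\qquad U=B\cap\{g_i<0\ \ \forall i\notin I,\ i\ge2\},\qquad D=M\cap\{g\le0\}.
$$

It suffices to show that the following condition is Borel:

$$
\exists x\in D\cap U,\qquad h(x)\ge0.\tag{7}
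$$

Let $\nabla_M$ denote the gradient along $M$. For $\lambda>0$, put

$$
\Sigma_\lambda=\{x\in M:\ g(x)=h(x)=0,\ \nabla_Mh(x)=\lambda\nabla_Mg(x)\}.
$$

We shall use the fact that a local maximizer of $h$ on an affine subspace is critical there, and hence is a global minimizer on that subspace.

*Step 1: an alternative.* Let $(p_k)$ be a Borel dense sequence of $D$. We claim that (7) holds if and only if at least one of the following does:

- (A) some $p_k$ lies in $U$ and satisfies $h(p_k)\ge0$;
- (B) $h$ takes a negative value on $M$, and $\Sigma_\lambda\cap U\ne\emptyset$ for some $\lambda>0$.

Each implies (7). Conversely, let $x$ satisfy (7), and suppose that (A) fails. Then $h<0$ on a dense subset of $D\cap U$. Hence $h(x)=0$ and $x$ is a local maximizer of $h$ on $D$. By convexity $\nabla_Mh(x)\ne0$, which forces $g(x)=0$.

If $\nabla_Mg(x)=0$, then $D$ is the set of minimizers of a convex quadratic on $M$, so it is affine. It would follow that $h\ge0$ on $D$, a contradiction. Thus $\nabla_Mg(x)\ne0$. The Lagrange multiplier rule now gives $x\in\Sigma_\lambda$ for some $\lambda>0$, so (B) holds.

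*Step 2: the multiplier in (B) is unique.* Suppose that $x\in\Sigma_\lambda$ and $x'\in\Sigma_{\lambda'}$ with $\lambda\ne\lambda'$. Put

$$
d=x'-x,\qquad a=\langle\nabla g(x),d\rangle,\qquad a'=\langle\nabla g(x'),d\rangle.
$$

Every quadratic $q$ satisfies $2(q(x')-q(x))=\langle\nabla q(x)+\nabla q(x'),d\rangle$. Applying this to $g$ and $h$ gives

$$
a+a'=0,\qquad \lambda a+\lambda'a'=0,
$$

so $a=a'=0$. Hence $\langle\nabla^2g\,d,d\rangle=\langle\nabla^2h\,d,d\rangle=0$. Both Hessians are positive semidefinite, so both annihilate $d$.

Each of $g$ and $h$ therefore has the same gradient at $x$ and at $x'$. This gives $(\lambda-\lambda')\nabla_Mg(x)=0$, and so $\nabla_Mh(x)=0$. Then $h\ge0$ on $M$, contrary to (B).

*Step 3: measurability.* The set

$$
L=\{x\in M:\nabla_M(h-\lambda g)(x)=0\}
$$

is closed and affine, and $h-\lambda g$ is constant on it. The number $\|\nabla_M(h-\lambda g)(x)\|$ is the distance from $\nabla(h-\lambda g)(x)$ to the rational span of $\{\nabla g_i:i\in I\}$. It is Borel in $(r,\lambda)$, and convex and continuous in $x$. By Lemma 1, $L$ has a Borel dense sequence $(y_k)$.

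Now $\Sigma_\lambda\cap U\ne\emptyset$ if and only if the following three conditions hold:

1. $L\cap\{h\le0\}$ meets $U$;
2. $(h-\lambda g)(y_1)=0$;
3. some $y_k$ lies in $U$ and satisfies $h(y_k)\ge0$.

Sufficiency follows from the intermediate value theorem on the convex set $L\cap U$. The first two conditions are clearly necessary. If the third failed, a point of $\Sigma_\lambda\cap U$ would be a local maximizer of $h$ on $L$ without being a minimizer, which is impossible.

By Lemma 1, all three conditions are Borel in $(r,\lambda)$, and so is the condition that $h$ takes a negative value on $M$. Step 2 and (D3) show that (B) is Borel in $r$. Condition (A) is Borel as well, and hence so is (7).

We obtain the sequence $(x_k)$. The value $v$ equals $\inf_kf(x_k)$ on the Borel set where the problem is feasible, and $+\infty$ elsewhere. Finally, if $\ell_k$ passes (2), evaluation at $x_k$ gives $f(x_k)\ge f(\bar x)-\varepsilon$. This proves the last assertion. □

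### 5.2 Translation of one ellipsoid

A function $v$ is *lower semianalytic* if $\{v<c\}$ is analytic for every $c$. The value function of every Borel family has this property, by projection. We show that nothing more can be said, even when only the position of one ellipsoid varies. Here the Hessians need not be diagonal, and there are no strictly feasible points.

**Theorem 3.** *Let $A\subseteq[0,1]^2$ be analytic. On $\ell_2$ there are a continuous affine function $f$, strongly convex continuous quadratics $g_1,g_2$, and a vector $u$ with the following properties. For every $r\in[0,1]$, the set*

$$
F_r=\{x:\ \|x\|^2\ge1,\ g_1(x-ru)\le0,\ g_2(x)\le0\}
$$

*lies on the unit sphere, the two convex constraints satisfy Slater's condition, and*

$$
f(F_r)=\{c:(r,c)\in A\}.
$$

*Consequently, $v:[0,1]\to[0,1]$ is the value function of such a family if and only if it is lower semianalytic.*

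*Proof.* *Step 1: an operator with a Cantor set of eigenvectors.* Let $H_0$ be the space of square-summable families $y=(y_J)$ indexed by the finite sets $J$ of positive integers. Define

$$
(D_ny)_J=\begin{cases}n\,y_{J\cup\{n\}},&n\notin J,\\ y_{J\setminus\{n\}}/n,&n\in J.\end{cases}
$$

The $D_n$ are commuting involutions, and $\|D_n\|=n$. For $d\in\Delta=\{-1,1\}^{\mathbb N}$, put $e(d)_J=\prod_{n\in J}(d_n/n)$. Then

$$
\|e(d)\|^2=\kappa_0:=\prod_{n\ge1}(1+n^{-2}).
$$

A vector $y$ satisfies $D_ny=d_ny$ for all $n$ if and only if $y=y_\emptyset\, e(d)$.

Set $T=\sum_n3^{-n}D_n$ and $\tau(d)=\sum_n3^{-n}d_n$. Then $\|T\|\le\frac34$, the map $\tau:\Delta\to[-\frac12,\frac12]$ is injective, and $Te(d)=\tau(d)e(d)$. We claim that every eigenvector of $T$ is a multiple of some $e(d)$.

For a word $\sigma\in\{-1,1\}^N$, let $P_\sigma=\prod_{n\le N}\frac12(\mathrm{Id}+\sigma_nD_n)$. Suppose that $Ty=ty$ and $P_\sigma y\ne0$. Since $P_\sigma=P_{(\sigma,1)}+P_{(\sigma,-1)}$, we can extend $\sigma$ to $d\in\Delta$ with $P_{d|N}y\ne0$ for all $N$. Applying $T$ to these vectors gives

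$$
\Big|t-\sum_{n\le N}3^{-n}d_n\Big|\le\sum_{n>N}n3^{-n}\longrightarrow0.
$$

Thus $t=\tau(d)$, which determines $d$. For each length, only the word $d|N$ can therefore have $P_\sigma y\ne0$. The projections of a given length sum to the identity, so $y=P_{d|N}y$ for all $N$. This proves the claim.

*Step 2: a norm that detects $A$.* Define continuous linear forms on $H_0$ by

$$
\psi_i(y)=\tfrac12y_\emptyset+\sum_{n\ge1}2^{-n-1}(3n+i)\,y_{\{3n+i\}},\qquad i=0,1.
$$

The number $\psi_i(e(d))$ has binary digits $(1+d_{3n+i})/2$. Hence $\Psi(d)=(\psi_0(e(d)),\psi_1(e(d)))$ maps $\Delta$ continuously onto $[0,1]^2$. It ignores $d_1$ and the coordinates $d_{3n-1}$.

Use the coordinates $d_{3n-1}$ as the Cantor factor in (D1). We obtain a $G_\delta$ set $\Gamma\subseteq\{d:d_1=1\}$ with $\Psi(\Gamma)=A$. Write $\Gamma=\bigcap_{j\ge1}O_j$, where each open set $O_j$ is the disjoint union of the cylinders given by a set $W_j$ of words. Let $H$ consist of those $y\in H_0$ for which

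$$
\|y\|_H^2=\|y\|^2+\sum_{j\ge1}2^{-j}\sum_{\sigma\in W_j}\|P_\sigma y\|^2<\infty.
$$

This space is isometric to a closed subspace of a countable Hilbert sum of copies of $H_0$, so it is a separable Hilbert space. Since $T$ commutes with every $P_\sigma$, it acts on $H$ with norm at most $\frac34$. Moreover,

$$
\|e(d)\|_H^2=\kappa_0\Big(1+\sum_j2^{-j}\mathbf 1_{O_j}(d)\Big)\le2\kappa_0,\tag{8}
$$

with equality exactly when $d\in\Gamma$.

*Step 3: the program.* Work on the affine Hilbert space of pairs $\xi=(y,w)\in H\times\mathbb R$ with $y_\emptyset=1$. Use (3) with

$$
\kappa=2\kappa_0,\qquad \eta=(Ty,-w),\qquad t=(Ty)_\emptyset,
$$

and put

$$
f=\psi_1(y),\qquad g_1=Q_0+Q_1+(w+\psi_0(y))^2,\qquad g_2=h+Q_0-Q_1,\qquad u=(0,1).
$$

The quadratic parts of $h$ and $g_2$ are at least $2\|\xi\|^2$. The function $Q_0+Q_1$ does not depend on $w$, and its quadratic part is at least $\frac14\|y\|_H^2$. Hence $g_1$ is strongly convex too, and

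$$
g_1(\xi-ru)=Q_0+Q_1+(w+\psi_0(y)-r)^2.
$$

Suppose that $h\ge0$, $g_1(\xi-ru)\le0$ and $g_2\le0$. Then $Q_0\pm Q_1\le0$, so Lemma 3(b) gives $\eta=t\xi$ and $Q_0=Q_1=Q_2=0$. By Step 1, $y=e(d)$ and $t=\tau(d)\ne-1$, so $w=0$. It follows that $\psi_0(e(d))=r$ and, by (8), that $d\in\Gamma$.

Conversely, all three constraints hold with equality at every such point. The objective values on the feasible set are therefore exactly the section of $A$ at $r$.

Now choose $d$ with $d_1=-1$ and $\psi_0(e(d))=r$. At $(e(d),0)$ we have $Q_0<0$ and $|t|\le\frac12$. There,

$$
h=(3-t^2)Q_0,\qquad g_1(\xi-ru)=(1+t)Q_0,\qquad g_2=(4-t-t^2)Q_0
$$

are all negative. This proves Slater's condition. Since $h$ is strongly convex and takes a negative value, an affine isomorphism onto $\ell_2$ turns it into a positive multiple of $\|x\|^2-1$.

For the last assertion, apply the construction to the analytic set $A=\{(r,c)\in[0,1]^2: v(r)<c\text{ or }c=1\}$. □

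### 5.3 Nonlinear equality constraint

Let $v_=$ and $v_\le$ be the optimal values obtained by replacing $h\ge0$ in (ROP) by $h=0$ and by $h\le0$, respectively.

**Corollary 2.** *One has $v_==\max(v,v_\le)$. Under the assumptions of Theorem 2, $v_=$ is Borel. For the families of Theorems 1 and 3, $v_==v$. In particular, Corollary 1 also holds for the equality constraint.*

*Proof.* The convex set $C\cap\{f<c\}$ contains a zero of $h$ exactly when it contains both a point with $h\le0$ and a point with $h\ge0$. This proves the formula.

The function $v_\le$ is Borel by Lemma 1, so the second assertion follows from Theorem 2.

In Theorem 1, the infimum is determined by the points (6), at which $h_r=0$. In Theorem 3, $h$ vanishes at every feasible point. □

*Remark 3.* El Maghri and Sellak ask for an extension of their simplified equality criterion to additional convex constraints and extended-valued functions [6, Remark 3(b)]. Suppose that the data are continuous, $C$ is bounded and $v_\le<f(\bar x)-\varepsilon$. Lemma 2 and Corollary 2 then show that (1) is such a criterion, apart from the borderline case $v_==f(\bar x)-\varepsilon$. Corollary 2 also shows that, with two ellipsoidal constraints on $\ell_2$, its quantifier over subgradients cannot be replaced by a Borel choice of countably many. We do not treat extended-valued $h$.
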